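# LINEAR MODE CONNECTIVITY UP TO SYMMETRY IN PREFIX AND PROMPT TUNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Aligned prefixes of a frozen transformer can often be interpolated at low loss, while prompts often cannot. We prove such a separation for pre-norm transformers of any depth with continuous inputs. All bounded prefixes of excess loss at most $\varepsilon$ become simultaneously linearly connected once their keys are matched. The worst barrier under the best alignment is $\Theta(\varepsilon^{1/p})$ at prefix length $p\ge2$. Over all lengths, with total prefix weight fixed, it is $\Theta\big((\log\log(1/\varepsilon)/\log(1/\varepsilon))^2\big)$. The key-matching cost also bounds the barrier from below under every alignment. For prompt tuning, the barrier can remain constant as the loss vanishes. The proofs rest on a stable identifiability theorem for the key–value caches of all layers.

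## 1 INTRODUCTION

Averaging fine-tuned parameters is useful when the line between them has low loss. If an alignment algorithm finds no such line, there are two possible explanations: the algorithm missed a good alignment, or none exists. Separating them requires the full symmetry group of the network and a loss bound valid on an entire orbit.

**Parameter-Efficient Fine-Tuning.** Prefix tuning trains extra attention keys and values (Li & Liang, 2021). Prompt tuning trains extra tokens, either at the input (Lester et al., 2021) or in each layer (Jia et al., 2022). Anonymous (2027) determined their symmetries in one attention layer. That paper observed connectivity for prefixes but not for prompts. It asked when connectivity exists up to symmetry, and how its absence can be told apart from a failure of alignment.

**(Linear) Mode Connectivity.** Entezari et al. (2021) conjectured that trained networks have linear mode connectivity (LMC) modulo permutations. Sharma et al. (2024) isolated a stronger form, in which one alignment per model serves all pairs. Ferbach et al. (2024) proved LMC for wide mean-field two-layer networks and for deep networks with independent neurons. Their hypotheses make the two weight distributions close, and their lower bound concerns a matching cost. The prefix results below assume nothing about training and bound the loss itself in both directions. The obstruction we find is related to the variance collapse observed by Jordan et al. (2023).

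**Symmetry of Parameter Space.** Tran et al. (2026) classify the symmetries of a rotary attention layer. Konda (2026) identifies the weights of generic deep decoders from exact equality of functions and does not treat stability. We use two ideas from that work: expansion at large input norm, and isolation of a head at the complex zeros of its partition function. Pole arguments go back to Fefferman (1994). Bounding barriers requires more, namely an inverse estimate uniform in the number of prefix entries. We obtain it from a differential operator that recovers each head's prefix sums from the network output.

**Alignment Methods.** Weight matching minimizes the distance between all corresponding parameters (Ainsworth et al., 2022). For prefixes, Anonymous (2027) accordingly adds key and value distances. We show that the value term can create a barrier that matching keys alone avoids.

**Contribution.** Section 3 proves identifiability and stability of prefixes at any depth. Section 4 gives a two-sided criterion for LMC and the sharp worst-case barrier. Section 5 shows that LMC up to symmetry fails for prompts. Section 6 gives the alignment algorithm and the simultaneous form of connectivity. Appendix A contains the proofs.

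## 2 PRELIMINARIES

**Frozen transformer.** Fix a sequence length $L\ge1$. Inputs are matrices $\mathbf x\in\mathbb R^{L\times d}$, and vectors are rows. Let $N(h)=h/\sqrt{|h|^2+\epsilon_0}$, with $\epsilon_0>0$, be RMS normalization with its gains absorbed into the weights. Each block performs

$$h\leftarrow h+\mathrm{MHA}(N(h)),\qquad h\leftarrow h+\mathrm{FFN}(N(h)).$$

Each FFN is a tokenwise real-analytic map, such as a GELU or SwiGLU layer. The output is the final residual stream in $\mathbb R^{L\times d}$.

Number the heads of *all* blocks by $i\in[n]$, with $n\ge2$, starting in the first block. Head $i$ has frozen matrices $Q_i,K_i,V_i,O_i\in\mathbb R^{d\times m}$. Position $u$ attends to a set $\mathcal V(u)\subseteq[L]$ containing $u$, which covers causal and bidirectional attention. Rotary encoding (RoPE) uses $R_u=R^u$ for an orthogonal $R$, and $R=I$ is allowed.

**Assumption 2.1.** *We have $m\ge3$ and $d\ge4m+2$. Each $O_i$ and each $[Q_i\mid K_i\mid V_i]$ has full column rank. So does $[Q_i\mid Q_j\mid K_i\mid K_j]$ for $i\ne j$, where the last block is omitted if $K_i=K_j$.*

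This assumption is in force throughout. Its rank conditions hold generically.

**Tasks and barriers.** Fix an input distribution $\mathcal P$ that dominates a positive multiple of Lebesgue measure on some ball, however small. Write $\|\cdot\|$ for the norm of $L^2(\mathcal P)$. A task is a target $f^\star\in L^2(\mathcal P)$, with excess loss $\mathcal L(\theta)=\|f_\theta-f^\star\|^2$. For $\theta_t=(1-t)\theta+t\theta'$, define the *peak* and the *barrier* by

$$\Pi(\theta,\theta')=\max_{t\in[0,1]}\mathcal L(\theta_t),\qquad B(\theta,\theta')=\max_{t\in[0,1]}\big[\mathcal L(\theta_t)-(1-t)\mathcal L(\theta)-t\mathcal L(\theta')\big].$$

If both endpoints have loss at most $\varepsilon$, then $\Pi-\varepsilon\le B\le\Pi$.

## 3 PREFIX TUNING

**Formulation at depth.** A prefix $\theta$ of length $p$ assigns to head $i$ keys $k_{r,i}\in\mathbb R^m$ and values $v_{r,i}\in\mathbb R^m$, for $r\in[p]$. Keys are stored after any rotary transformation. For a fixed weight $w>0$, put

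$$S_i(q)=w\sum_re^{qk_{r,i}^\top},\qquad T_i(q)=w\sum_re^{qk_{r,i}^\top}v_{r,i}.$$

On normalized tokens $y_1,\dots,y_L$, head $i$ adds $H_{u,i}O_i^\top$ to row $u$, where

$$H_{u,i}=\frac{T_i(q_{u,i})+\sum_{u'\in\mathcal V(u)}e^{y_uQ_iR_{u-u'}K_i^\top y_{u'}^\top}\,y_{u'}V_i}{S_i(q_{u,i})+\sum_{u'\in\mathcal V(u)}e^{y_uQ_iR_{u-u'}K_i^\top y_{u'}^\top}},\qquad q_{u,i}=y_uQ_iR_u. \tag{1}$$

Ordinary prefix tuning is the case $w=1$. When $p$ grows we keep $wp$ bounded, since otherwise bounded keys absorb all attention and the data tokens stop interacting. Without a mask or RoPE, $w=1/j$ is ordinary prefix tuning on inputs whose tokens are each repeated $j$ times.

Fix $M\ge1$. A prefix is *admissible* if its keys and values have norm at most $M$ and $M^{-1}\le wp\le M$. Constants $c,C>0$ may depend on the backbone, $\mathcal P$ and $M$. They never depend on the task, and they depend on $p$ only where stated.

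**Group action and symmetry characterization.** The group $G=(\mathfrak S_p)^n$ permutes the key–value pairs of each head.

**Theorem 3.1 (Symmetry at any depth).** *Two prefixes of arbitrary lengths, with the same $w$, give equal outputs on a nonempty open set of inputs if and only if, in every head, they have the same multiset of keys and the same sum of values at each key.*

Thus $G$ is a maximal symmetry group of the whole network: for prefixes with distinct keys, equal functions means equal orbits. This already holds for one-token inputs.

The identification is stable. Let $\varrho=\max_i\|Q_i\|_{\mathrm{op}}$ and

$$\operatorname{dist}(\theta,\theta')=\max_i\ \sup_{q\in\mathbb C^m,\ |q|\le\varrho+1}\big(|S_i(q)-S_i'(q)|+|T_i(q)-T_i'(q)|\big).$$

**Theorem 3.2 (Stability).** *For every $\beta\in(0,1)$ and all admissible prefixes,*

$$c\,\|f_\theta-f_{\theta'}\|\le\operatorname{dist}(\theta,\theta')\le C_\beta\,\|f_\theta-f_{\theta'}\|^\beta.$$

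*For lengths at most $p$, one may take $\beta=1$ with a constant depending on $p$.*

## 4 LINEAR MODE CONNECTIVITY

**A criterion.** For prefixes with the same $p$ and $w$, define the *key cost*

$$\kappa(\theta,\theta')=\frac1p\sum_{i,r}|k_{r,i}-k'_{r,i}|^2,\qquad\kappa_\star=\min_{g\in G}\kappa(\theta,g\theta').$$

**Theorem 4.1 (Keys decide connectivity).** *For every task and all admissible $\theta,\theta'$, with $\varepsilon=\max\{\mathcal L(\theta),\mathcal L(\theta')\}$,*

$$c\,\big(\varepsilon+\kappa(\theta,\theta')^2\big)\le\Pi(\theta,\theta')\le C\,\big(\varepsilon+\kappa(\theta,\theta')\big).$$

*Consequently,*

$$c\,\kappa_\star^2-\varepsilon\le\min_{g\in G}B(\theta,g\theta')\le C\,(\kappa_\star+\varepsilon).$$

The lower bound comes from convexity of the exponential. Averaging two different keys lowers their unnormalized attention weight relative to the average of their weights. The theorem shows that the values and the other layers cannot compensate for this.

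**The worst-case barrier.** Let $\mathfrak B_p(\varepsilon)$ be the supremum of $\min_{g\in G}B(\theta,g\theta')$ over all tasks and all admissible pairs of length $p$ and loss at most $\varepsilon$.

**Theorem 4.2 (Sharp connectivity of prefix tuning).** *For every backbone and input distribution as in Section 2, the following hold as $\varepsilon\to0$.*

1. *Fix $p\ge2$ and $w$ with $M^{-1}\le wp\le M$; this includes $w=1$ when $M\ge p$. With constants depending on $p$,*
$$\mathfrak B_p(\varepsilon)=\Theta(\varepsilon^{1/p}).$$
2. *Fix $\lambda\in[M^{-1},M]$ and set $w=\lambda/p$. Then*
$$\sup_p\mathfrak B_p(\varepsilon)=\Theta\!\left(\Big(\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}\Big)^{2}\right).$$

Near-optimal prefixes are therefore always connected up to symmetry, however they were obtained. The barrier can nevertheless be much larger than the endpoint loss. Le et al. (2025) found related slow rates for estimating prefix parameters in a one-layer mixture-of-experts model. A barrier lower bound must in addition exclude every permutation.

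**Remark.** The target need not be realizable. Choosing $f^\star=f_\theta$ gives a statement that involves no task: the upper bounds control the change in predictions along the aligned path by the disagreement between its endpoints.

## 5 PROMPT TUNING

**Formulation at depth.** A *layerwise prompt* prepends $p$ trainable rows $z_r$ to the input of each block and discards their outputs. Head $i$ then sees the prefix $(N(z_r)K_iR_{r-p},\,N(z_r)V_i)_{r\in[p]}$.

An *input prompt* prepends $p$ rows once, in a causal decoder. These rows never see the data, so they act through their key–value cache, which is a prefix (Petrov et al., 2024).

In both cases prompt entries carry weight $w$, with $M^{-1}\le wp\le M$. Taking $M$ at least as large as the operator norms of all $K_i,V_i$ makes the induced prefixes admissible.

**Group action and symmetry characterization.** Suppose each block has $n_1$ heads. For one layer with $d=n_1m$ and generic weights, Theorem 5.1 of Anonymous (2027) states that two prompts outside a proper algebraic set give the same function exactly when they differ by a row permutation preserving the rotary matrices.

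By Theorem 3.1, equal networks have equal attention functions in each block. Since $N$ is injective, the maximal group for these backbones is as follows. For layerwise prompts with $R=I$, it is one copy of $\mathfrak S_p$ per block. For input prompts with $R^a\ne I$ for all $a\ne0$, it is trivial.

**Theorem 5.1 (Prompts are not connected up to symmetry).**

1. *Consider layerwise prompts with $R=I$. There is $c>0$ such that, for every $p$ divisible by $2^{n_1-1}$ and every $\varepsilon>0$, some task has a nonempty open set of pairs $(Z,Z')$ of loss at most $\varepsilon$ with $B(Z,gZ')\ge c$ for all layerwise permutations $g$.*
2. *Consider input prompts $Z,Z'$ whose rows are independent samples from a compactly supported density with $\mathbb E[N(z)V_1]\ne0$. For the task $f^\star=\mathbb Ef_Z$, both have expected loss at most $C(1+\log p)^C/p$. Yet $B(Z,Z')\ge c$ with probability tending to one as $p\to\infty$. Here $c,C$ also depend on the density.*

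The first obstruction arises because one permutation must serve all heads of a block. It occurs at a fixed length with $w=1$, where prefixes satisfy Theorem 4.2(1).

## 6 MATCHING ALGORITHM

**Key matching.** Choose an anchor $\theta^0$. To align $\theta$, solve in each head the assignment problem with costs $|k^0_{r,i}-k_{s,i}|^2$, and move each value with its key. The Hungarian algorithm computes this alignment, and $\kappa_\star$, in $O(n(p^3+mp^2))$ time without data.

**Corollary 6.1 (Simultaneous connectivity).** *Let $\varepsilon$ be small. Take any family of admissible prefixes with common $p,w$ and loss at most $\varepsilon$, and key-match each to one fixed member. Every convex combination of the matched prefixes has loss at most*

$$\min\left\{C_p\,\varepsilon^{1/p},\ \ C\Big(\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}\Big)^2\right\}.$$

The bound does not depend on the size of the family, and Theorem 4.2 shows that key matching has the optimal worst-case order. The corollary also applies to the caches of prompts. The prompts of Theorem 5.1 can therefore be merged after conversion to prefixes.

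**Key–value matching.** Adding the values to the cost destroys this guarantee.

**Proposition 6.2.** *Let $p=4$, $w=1$ and $M\ge4$. There is $c>0$ such that, for every $\varepsilon>0$, some task has a nonempty open set of pairs of loss at most $\varepsilon$ on which every minimizer of $\sum_{i,r}\big(|k_{r,i}-k'_{\pi_i(r),i}|^2+|v_{r,i}-v'_{\pi_i(r),i}|^2\big)$ gives a barrier of at least $c$.*

## 7 CONCLUSION

Among near-optimal solutions, LMC up to symmetry always holds for prefix tuning and can fail for prompt tuning. For prefixes, the key cost separates intrinsic barriers from poor alignments.

The constants come from compactness and are not numerical guarantees for a particular checkpoint. The proofs also use continuous inputs and the full output sequence. Finite vocabularies, low-dimensional readouts and the typical barriers produced by a specific optimizer remain open.

## A APPENDIX

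### A.1 Local independence of heads

We first let all heads act in parallel on one token. Let $\Sigma=\{y\in\mathbb C^d:yy^\top=1\}$. This complex manifold is connected, and no proper analytic subset of it contains the real sphere.

Let $S_i,S_i':\mathbb C^m\to\mathbb C$ be entire and positive on $\mathbb R^m$, and let $T_i':\mathbb C^m\to\mathbb C^m$ be entire. On $\Sigma$, put

$$q_i=yQ_i,\quad E_i=e^{q_iK_i^\top y^\top},\quad D_i=S_i(q_i)+E_i,\quad D_i'=S_i'(q_i)+E_i,\quad H_i=\frac{T_i'(q_i)+E_i\,yV_i}{D_i'}.$$

Fix a point $y$ at which no denominator vanishes. Define a linear map $\mathcal J_\ell(y)$ as follows. Its arguments are polynomials $P_i:\mathbb C^m\to\mathbb C^m$ of degree at most $\ell$ and $s_i:\mathbb C^m\to\mathbb C$ of degree at most $\ell-1$. Its value is the $\ell$-jet at $y$, that is, the derivatives through order $\ell$, of

$$\Sigma\ni y'\longmapsto\sum_i\frac{P_i(\eta_i)-s_i(\eta_i)\big(H_i(y')-H_i(y)\big)}{D_i(y')}\,O_i^\top,\qquad\eta_i=(y'-y)Q_i. \tag{2}$$

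**Lemma A.1.** *For all sufficiently large $\ell$, the map $\mathcal J_\ell(y)$ is injective at some real $y\in\Sigma$.*

*Proof.* Call $y$ *regular* if $y^\top$ lies outside the column spaces in Assumption 2.1 and $q_i,q_j$ are linearly independent for all $i\ne j$. The other points lie in cones of codimension at least $\min\{d-4m,m-1\}\ge2$, so they have codimension at least two in $\Sigma$.

At a regular point, and for $i\ne j$, the rank conditions supply tangent vectors $\zeta$ of each of the following kinds:

- **(T1)** $(\zeta Q_i,\zeta Q_j)$ is any prescribed pair.
- **(T2)** $\zeta Q_i=\zeta K_i=0$ and $\zeta V_i\ne0$.
- **(T3)** $\zeta Q_i=\zeta Q_j=0$, $dE_j(\zeta)=0$ and $dE_i(\zeta)\ne0$.

For (T3), note that $dE_i(\zeta)=E_i\,q_i(\zeta K_i)^\top$ when $\zeta Q_i=0$. Independence of $q_i,q_j$ handles the case $K_i=K_j$.

Use $y_1,\dots,y_{d-1}$ as local coordinates. Then $\mathcal J_\ell$ is a matrix over the field $\mathbb K$ of meromorphic functions on $\Sigma$. Let $\mathcal K_\ell$ be its kernel over $\mathbb K$. It suffices to prove $\mathcal K_\ell=0$ for large $\ell$, since a nonzero minor cannot vanish on the real sphere.

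*Step 1: truncation $\mathcal K_\ell\to\mathcal K_{\ell-1}$ is injective for $\ell\ge2n-1$.* We use the differentiation argument for ridge functions (Diaconis & Shahshahani, 1984). An element with zero truncation has $P_i,s_i$ homogeneous of degrees $\ell,\ell-1$. At a generic regular point, the leading term of (2) gives

$$\sum_iD_i^{-1}\big[P_i(\zeta Q_i)-s_i(\zeta Q_i)\,dH_i(\zeta)\big]O_i^\top=0\qquad\text{for all tangent }\zeta.$$

Fix $i$ and $\eta\in\mathbb C^m$. For each $j\ne i$, use (T1) to choose $\zeta_j$ with $\zeta_jQ_j=0$ and $\zeta_jQ_i=\eta$. The $j$th summand is affine along $\zeta_j$. Hence $\prod_{j\ne i}\partial_{\zeta_j}^2$ removes every summand except the $i$th.

Differentiate once more along a vector $\zeta_0$ of kind (T2). Since $dH_i(\zeta_0)=E_i\zeta_0V_i/D_i'\ne0$ and $O_i$ has full rank, we obtain $\partial_\eta^{2n-2}s_i=0$. Homogeneity and $\ell-1\ge2n-2$ give $(\ell-1)!\,s_i(\eta)=\partial_\eta^{\ell-1}s_i=0$. Thus $s_i=0$. The same argument without $\zeta_0$ then gives $P_i=0$.

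The dimensions of the $\mathcal K_\ell$ therefore stabilize. Suppose for contradiction that the limit is positive.

*Step 2: a formal relation gives an analytic one.* This is the classical prolongation argument for systems of finite type (Spencer, 1969). The inverse limit $\mathcal K_\infty$ is a nonzero finite-dimensional $\mathbb K$-space. After setting $\tau_i=P_i+s_iH_i(y)$, its elements are the formal Taylor series solving

$$\sum_iD_i^{-1}(\tau_i-s_iH_i)\,O_i^\top=0,\qquad s_i,\tau_i\text{ depending only on }q_i. \tag{3}$$

Regard them as series in the coordinate increment $\xi$, with coefficients in $\mathbb K$. The derivations $\nabla_a=\partial/\partial y_a-\partial/\partial\xi_a$ commute and annihilate the Taylor series of every meromorphic function. Moreover $\nabla_a\eta_i=-\partial q_i/\partial y_a$ does not involve $\xi$. So the $\nabla_a$ preserve series in $\eta_i$, and hence preserve $\mathcal K_\infty$.

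Choose a basis $(b_\alpha)$ of $\mathcal K_\infty$. The equations $\nabla_a\sum_\alpha c_\alpha b_\alpha=0$ form a first-order linear system for $(c_\alpha)$ with meromorphic coefficients. It is integrable because the $\nabla_a$ commute. Frobenius' theorem gives a nonzero local holomorphic solution. By linearity, this solution continues along every path avoiding the poles of the system.

A series annihilated by every $\nabla_a$ is the Taylor series of its constant term. We thus obtain a nonzero local holomorphic solution $(s_i,\tau_i)_i$ of (3), which continues along all paths outside a proper analytic set $\mathcal X\subset\Sigma$. Enlarge $\mathcal X$ to contain the zeros of all $D_i,D_i'$. Its complement is connected.

*Step 3: poles exclude the relation.* Fix $i$, and let $F$ be $D_i$ or $D_i'$.

The function $F$ has a zero. At a real regular point, take a real unit vector $\zeta_1$ of kind (T3). Take a real unit tangent vector $\zeta_2\perp\zeta_1$ with $\zeta_2Q_i=0$. The complex line through that point in direction $\zeta_1+\sqrt{-1}\,\zeta_2$ lies in $\Sigma$. On it, $F$ is a positive constant plus the exponential of a nonconstant affine function, so it vanishes somewhere.

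The hypersurface $\{F=0\}$ therefore contains regular points. At these points $(q_j,F)$ is a submersion for every $j$, by (T1) and (T3). For $j\ne i$, neither $D_j$ nor $D_j'$ vanishes on an open piece of this hypersurface, since (T3), used in both orders, shows that their differentials are independent of $dF$. Choose a regular zero $y^*$ of $F$ at which these other denominators are nonzero, and near which $\mathcal X=\{F=0\}$.

For each $j$, take a small polydisc about $y^*$ in coordinates that include $(q_j,F)$. Continue the solution to a point off $\mathcal X$ in a connected neighborhood of $y^*$ contained in all these polydiscs. The germ $(s_j,\tau_j)$ depends only on $q_j$. It continues over the slice on which only $q_j$ varies, because that slice is simply connected and misses $\mathcal X$. It therefore extends holomorphically to the whole polydisc.

All summands of (3) with $j\ne i$ are now holomorphic at $y^*$. Hence so is $D_i^{-1}(\tau_i-s_iH_i)$.

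Take $F=D_i'$ and multiply by $D_iD_i'$. This shows that $s_i\,(T_i'(q_i)+E_iyV_i)=0$ on $\{F=0\}$ near $y^*$. Vectors of kind (T2) are tangent to this hypersurface, and differentiating along them gives $s_i=0$ there. Since $q_i$ is a submersion on the hypersurface, $s_i$ vanishes identically.

Now take $F=D_i$. Holomorphy of $\tau_i/D_i$ gives $\tau_i=0$ in the same way. By uniqueness of continuation, the original germs vanish for every $i$. This is a contradiction. □

### A.2 Identifiability and stability

Let $\mathcal M$ consist of the $n$-tuples of positive measures on $\{(k,v):|k|,|v|\le M\}$ with masses in $[M^{-1},M]$. This set is convex and weakly compact. Define $S_i,T_i$ by integration, and extend $f$ and $\operatorname{dist}$ accordingly. An admissible prefix corresponds to $\mu_i=w\sum_r\delta_{(k_{r,i},v_{r,i})}$. The entire functions $S_i,T_i$ depend continuously on $\mu$, uniformly on compact sets.

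**An exact difference formula.** Take $\mu,\mu'\in\mathcal M$, and write $\Delta S=S-S'$ and $\Delta T=T-T'$. Let $q_{u,i}(\mathbf x)$ and $H_{u,i}(\mathbf x)$ be computed in the network with prefix $\mu'$.

At a fixed sublayer input, replacing $\mu'$ by $\mu$ changes (1) by $\Delta T_i-\Delta S_iH_{u,i}$ divided by the new denominator. A difference between sublayer inputs is propagated exactly by the Jacobian of the $\mu$-sublayer, averaged over the segment joining them. Unrolling gives

$$f_\mu-f_{\mu'}=\sum_{u,i}J_{u,i}\big[\Delta T_i(q_{u,i})-\Delta S_i(q_{u,i})H_{u,i}\big]. \tag{4}$$

The linear map $J_{u,i}(\mathbf x)$ divides by that denominator, applies $O_i^\top$, writes to row $u$, and applies the averaged Jacobians of all later sublayers.

The functions $J,q,H$ are real analytic in $\mathbf x$. They and all their derivatives depend continuously on $(\mu,\mu')$, locally uniformly in $\mathbf x$. Since $N$ and its derivatives are bounded, $J$ and $H$ are uniformly bounded.

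Formula (4) therefore proves the first inequality of Theorem 3.2. The same bound holds for each hidden state, uniformly in $\mathbf x$. With Cauchy's estimates for $\Delta S$ and $\Delta T$, it follows that $J$ differs from its value at $\mu=\mu'$ by $O(\operatorname{dist})$. Hence, uniformly in $\mathbf x$,

$$f_\mu=f_{\mu'}+A_{\mu'}(\mu-\mu')+O\big(\operatorname{dist}(\mu,\mu')^2\big), \tag{5}$$

where $A_{\mu'}$ is linear.

**Lemma A.2 (A differential left inverse).** *For each pair $(\mu,\mu')$ there are an integer $\ell$ and a dense open set of inputs with the following property. On each closed ball $U$ in this set, every $q_{1,i}$ is a submersion and*

$$(\Delta S_i,\Delta T_i)\circ q_{1,i}=\mathcal D_i(f_\mu-f_{\mu'}) \tag{6}$$

*for a linear differential operator $\mathcal D_i$ of order at most $\ell$. The same holds on $U$ for all pairs in a neighborhood of $(\mu,\mu')$, with operator coefficients uniformly bounded in each $C^j(U)$.*

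*Proof.* Form the analogue of (2), with separate polynomials for each $(u,i)$. It sends $(P_{u,i},s_{u,i})$ to the $\ell$-jet at $\mathbf x$ of

$$\mathbf x'\longmapsto\sum_{u,i}J_{u,i}(\mathbf x')\big[P_{u,i}(\eta_{u,i})-s_{u,i}(\eta_{u,i})\big(H_{u,i}(\mathbf x')-H_{u,i}(\mathbf x)\big)\big],$$

where $\eta_{u,i}=q_{u,i}(\mathbf x')-q_{u,i}(\mathbf x)$. Its matrix $\mathcal J(\mathbf x)$ is analytic. We show that it is injective somewhere.

Write $\mathbf x=\rho\tilde{\mathbf x}$, with nonzero rows, and let $\rho\to\infty$. Rescaling the coordinates does not affect injectivity. For $\tilde h=h/\rho$, a sublayer with branch $A$ becomes

$$\tilde h\longmapsto\tilde h+\rho^{-1}A\Big(\tilde h\big/\sqrt{|\tilde h|^2+\epsilon_0\rho^{-2}}\Big),$$

with the normalization applied rowwise. This map tends to the identity, with all derivatives, locally uniformly. In the limit every head reads the tokens $y_u=\tilde x_u/|\tilde x_u|$, and every averaged Jacobian is the identity. Output row $u$ then involves only the polynomials indexed by $u$.

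Vary $y_u$ on the sphere and hold the other tokens fixed. Absorb their contributions, and $R_u$, into $S_i,S_i',T_i'$. Row $u$ is now the map (2), up to an invertible change of the polynomial variables. By Lemma A.1, for large $\ell$ it is injective at some point of the product of spheres, and hence at generic points. Choose one $\ell$ and one point that work for all $u$.

Injectivity persists for large $\rho$. By analyticity it then holds on a dense open set of inputs. The same limit shows that each $q_{1,i}$ is generically a submersion.

Apply $\mathcal J(\mathbf x)$ to the Taylor polynomials of

$$s(\eta)=\Delta S_i(q_{u,i}(\mathbf x)+\eta),\qquad P(\eta)=\Delta T_i(q_{u,i}(\mathbf x)+\eta)-s(\eta)H_{u,i}(\mathbf x).$$

By (4), the result is the $\ell$-jet of $f_\mu-f_{\mu'}$. The left inverse $(\mathcal J^\top\mathcal J)^{-1}\mathcal J^\top$ recovers $s(0)$ and $P(0)$, which proves (6). On $U$, the smallest singular values of $\mathcal J$ and $dq_{1,i}$ remain bounded below for nearby pairs. This gives the uniform statement. □

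*Proof of Theorem 3.2.* Choose $U$ inside the ball on which $\mathcal P$ dominates Lebesgue measure. By compactness of $\mathcal M^2$, it suffices to work in one neighborhood from Lemma A.2. After shrinking that neighborhood, each image $q_{1,i}(U)$ contains a fixed real cube. Let $\delta$ be the maximum of $|\Delta S_i|+|\Delta T_i|$ over these cubes, and put $F=f_\mu-f_{\mu'}$.

For $b\in(0,1)$ and sufficiently large $j$, the Gagliardo–Nirenberg inequality gives $\|F\|_{C^\ell(U)}\le C\|F\|_{L^2(U)}^b\|F\|_{C^j(U)}^{1-b}$. Formula (4) and Cauchy's estimates give $\|F\|_{C^j(U)}\le C\operatorname{dist}$. Together with (6), this yields

$$\delta\le C\,\|F\|^b\operatorname{dist}^{1-b}. \tag{7}$$

The functions $\Delta S_i,\Delta T_i$ are uniformly bounded on each polydisc. The harmonic measure of a fixed segment in a disc tends locally uniformly to one as the radius grows. The two-constants theorem, applied one variable at a time, therefore gives $\operatorname{dist}\le C\delta^{b}$. Since $\operatorname{dist}$ is bounded, (7) gives $\operatorname{dist}\le C\|F\|^{b^2}$. Take $b=\sqrt\beta$.

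Now suppose the lengths are at most $p$. In each variable, every component of $\Delta S_i$ and $\Delta T_i$ solves a monic linear differential equation of order $2p$ with bounded constant coefficients. By compactness of the coefficient set, the initial data of such a solution are bounded by $C_p$ times its supremum on a fixed interval. So is its supremum on a fixed disc. Thus $\operatorname{dist}\le C_p\delta$, and (7) gives $\operatorname{dist}\le C_p\|F\|$. □

*Proof of Theorem 3.1.* Take $\mathcal P$ uniform on a ball where the outputs agree, and take $M$ large. Theorem 3.2 gives $S_i=S_i'$ and $T_i=T_i'$. Linear independence of distinct exponentials identifies the keys, their multiplicities and the sums of their values. The converse follows from (1). □

### A.3 The connectivity criterion

**Lemma A.3.** *For all $\mu^0,\mu^1,\mu'\in\mathcal M$ and each head $i$, there is a probability measure $\omega$ on $\{q\in\mathbb R^m:|q|\le\varrho\}$ with the following properties, where the constants do not depend on the triple.*

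1. *$\int(qz^\top)^2\,d\omega\ge c|z|^2$ for all $z\in\mathbb R^m$.*
2. *On the support of $\omega$, the first coordinate $q^{(1)}$ has constant sign and modulus at least $c$.*
3. *$\big|\int(S_i^0+S_i^1-2S_i',\ T_i^0+T_i^1-2T_i')\,d\omega\big|\le C\big(\|f_{\mu^0}-f_{\mu'}\|+\|f_{\mu^1}-f_{\mu'}\|\big)$.*

*Proof.* The pairs $(\mu^0,\mu')$ and $(\mu^1,\mu')$ have the same query map $q_{1,i}$. Choose a ball $U$ on which Lemma A.2 applies to both pairs, $\mathcal P$ dominates a multiple of Lebesgue measure, and the first coordinate of $q_{1,i}$ does not vanish. Let $\omega$ be the image under $q_{1,i}$ of a smooth probability density supported in the interior of $U$.

Property 1 holds because $q_{1,i}$ is a submersion, and property 2 holds by the choice of $U$. For property 3, integrate (6) against the density and move all derivatives off the outputs by integration by parts. The same ball and density work for nearby triples. Compactness of $\mathcal M^3$ makes the constants uniform. □

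*Proof of Theorem 4.1.* **Lower bound.** Fix a head, and let the superscript $\mathrm{mid}$ refer to the prefix $(\theta+\theta')/2$. Put $a_r=e^{qk_r^\top/2}$ and $a_r'=e^{qk_r'^\top/2}$. Direct expansion gives

$$S+S'-2S^{\mathrm{mid}}=w\sum_r(a_r-a_r')^2, \tag{8}$$

$$T+T'-2T^{\mathrm{mid}}=\frac w2\sum_r\Big[(a_r-a_r')^2(v_r+v_r')+(a_r^2-a_r'^2)(v_r-v_r')\Big]. \tag{9}$$

Each endpoint function is within $2\sqrt\Pi$ of the midpoint function. Also $(a_r-a_r')^2\ge c\,(q(k_r-k_r')^\top)^2$. Integrate (8) using Lemma A.3 and sum over the heads. This gives $\kappa\le C\sqrt\Pi$. Since $\Pi\ge\varepsilon$, the lower bound follows.

The first part of the sum in (9) contributes $O(\kappa)=O(\sqrt\Pi)$. So we also obtain, for later use,

$$\Big|\frac1p\sum_r(v_r-v_r')\int\big(e^{qk_r^\top}-e^{qk_r'^\top}\big)\,d\omega\Big|\le C\sqrt\Pi. \tag{10}$$

**Upper bound.** We prove it for any convex combination $\bar\theta=\sum_j\alpha_j\theta^j$. Suppose that all $\theta^j$, including an anchor $\theta^0$, have loss at most $\varepsilon$ and satisfy $\kappa(\theta^0,\theta^j)\le\kappa$. Let $\bar\mu=\sum_j\alpha_j\mu^j$ be the mixture of their measures.

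Replacing the keys of $\bar\theta$, or of any $\theta^j$, by those of $\theta^0$ moves that prefix by $O(\sqrt\kappa)$ in $\operatorname{dist}$. With the keys fixed, $S$ is constant and $T$ is linear in the values. Hence $\operatorname{dist}(\bar\theta,\bar\mu)\le C\sqrt\kappa$.

Expand about $\mu^0$ using (5). The linear terms cancel, and Theorem 3.2 with $\beta=1/2$ gives

$$\Big\|f_{\bar\mu}-\sum_j\alpha_jf_{\theta^j}\Big\|\le C\max_j\operatorname{dist}(\theta^j,\theta^0)^2\le C\sqrt\varepsilon.$$

The triangle inequality now yields

$$\mathcal L(\bar\theta)\le C(\varepsilon+\kappa). \tag{11}$$

This includes the upper bound in the theorem. Minimizing both bounds over $G$ gives the statement about barriers. □

### A.4 The sharp barrier

Comparing measures through their moments, and building hard pairs from quadrature rules, are familiar methods in statistics (Kong & Valiant, 2017; Wu & Yang, 2020). Here the values must also be chosen so that no permutation cancels (10).

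*Proof of the upper bounds in Theorem 4.2, and of Corollary 6.1.* By (11), it suffices to bound $\kappa_\star$ for two prefixes of loss at most $\varepsilon$. We work in one head.

**Fixed length.** Constants may depend on $p$. Theorem 3.2 gives $\operatorname{dist}\le C\sqrt\varepsilon$. For a unit vector $e$, Cauchy's estimates show that the first $p$ power sums of $(k_re^\top)_r$ and $(k_r'e^\top)_r$ differ by $O(\sqrt\varepsilon)$. By Newton's identities, so do the coefficients of the monic polynomials with these roots.

Ostrowski's perturbation theorem states that monic degree-$p$ polynomials with bounded roots and coefficients within $\delta$ have roots that can be paired within $C\delta^{1/p}$. Apply it to $(m-1)p!+1$ fixed directions, any $m$ of which are independent. Some permutation serves $m$ of these directions, so it pairs the keys within $C\varepsilon^{1/(2p)}$. Thus $\kappa_\star\le C\varepsilon^{1/p}$.

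**Arbitrary length.** Now $\operatorname{dist}\le C\varepsilon^{1/4}$. Sample a key uniformly and write its coordinates as $M\cos\vartheta_a$, giving the angles independent random signs. Add to each angle independent noise with the Jackson density, which is proportional to $(\sin(\ell\vartheta/2)/\sin(\vartheta/2))^4$. This density is a trigonometric polynomial of degree $2\ell-2$ with second moment $O(\ell^{-2})$.

The resulting density on the torus has degree below $2\ell$ in each variable. Its Fourier coefficients are expectations of products of Chebyshev polynomials in the rescaled key, multiplied by factors of modulus at most one. The coefficients of these polynomials have total size at most $C^\ell$. By Cauchy's estimates, the moments involved differ between the two prefixes by at most $\ell^{C\ell}\varepsilon^{1/4}$. The two smoothed laws are therefore within $\ell^{C\ell}\varepsilon^{1/4}$ in total variation.

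A maximal coupling of the smoothed laws induces a coupling of the keys with mean squared distance at most $C\ell^{-2}+\ell^{C\ell}\varepsilon^{1/4}$. By Birkhoff's theorem, some permutation does at least as well. Take $\ell=\lfloor c\log(1/\varepsilon)/\log\log(1/\varepsilon)\rfloor$ with $c$ small. The second term is then at most $\varepsilon^{1/8}$, so $\kappa_\star\le C\ell^{-2}$. □

*Proof of the lower bounds in Theorem 4.2.* In both constructions, all entries outside one head are zero. In that head, keys and values are multiples of the first coordinate vector, and we write them as scalars. The task is $f^\star=f_\theta$.

**Fixed length.** Let $W$ be a monic polynomial with $p$ distinct real roots $z_r$. For small $\eta\ne0$, let $z_r'$ be the nearby roots of $W-\eta$. The two sets have equal power sums through degree $p-1$. Let $\mathcal W$ be the vector space of pairs $(v,v')$ satisfying

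$$\sum_rv_rz_r^j=\sum_rv_r'z_r'^{\,j}\qquad(0\le j<p).$$

For $\pi\in\mathfrak S_p$, define the linear functional

$$X_\pi(v,v')=\sum_r(z_r-z'_{\pi(r)})(v_r-v'_{\pi(r)}).$$

We claim that, for small $\eta$, no $X_\pi$ vanishes identically on $\mathcal W$.

If $\pi\ne\mathrm{id}$, take $v=z$. The Vandermonde system determines $v'$, and $v'\to z$ as $\eta\to0$. Hence $X_\pi\to\sum_r(z_r-z_{\pi(r)})^2>0$.

If $\pi=\mathrm{id}$, let $b$ be a real critical point of $W$. Take $v_r=1/(z_r-b)$ and $v_r'=1/(z_r'-b)$. Both vectors sum to zero, because the logarithmic derivatives of $W$ and $W-\eta$ vanish at $b$. The function $z^j/(z-b)$ equals $b^j/(z-b)$ plus a polynomial of degree below $j$, so this pair lies in $\mathcal W$. Every summand of $X_{\mathrm{id}}$ is negative, because $z_r\ne z_r'$ lie on the same side of $b$. This proves the claim.

Fix such an $\eta$. Choose $(v,v')\in\mathcal W$ outside the kernels of all $X_\pi$, scaled to have entries in $[-1,1]$. Use these values with keys $\delta z_r$ and $\delta z_r'$, for small $\delta>0$. Taylor expansion gives $\operatorname{dist}=O(\delta^p)$, so both losses are $O(\delta^{2p})$.

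After any permutation $\pi$, the expression inside the modulus in (10) equals

$$\frac\delta p\,X_\pi\int q^{(1)}\,d\omega+O(\delta^2).$$

Lemma A.3(2) gives $\Pi\ge c\delta^2$ for every $\pi$. Take $\delta$ to be a small multiple of $\varepsilon^{1/(2p)}$. Then $B\ge c\varepsilon^{1/p}-\varepsilon$, which proves the bound because $p\ge2$.

**Arbitrary length.** For a large integer $\ell$, define polynomials $\varphi$ and $v$ by

$$\varphi(\sin\vartheta)=\Big(\frac{\sin\ell\vartheta}{\ell\sin\vartheta}\Big)^2,\qquad v(z)=\frac\ell\pi\int_0^z\varphi.$$

Their degrees are $2\ell-2$ and $2\ell-1$. The mean of $\varphi(\sin\vartheta)$ over a period is $1/\ell$, so $v$ is increasing and bounded by one on $[-1,1]$. We have $\varphi\ge4/\pi^2$ for $|z|\le1/(4\ell)$. Consequently $|v(z)|\ge\pi^{-3}$ for $1/(4\ell)\le|z|\le1$.

Consider the two lists of nodes

$$z_j=\sin\frac{\pi j}{4\ell},\qquad z_j'=\sin\frac{\pi(j+1/2)}{4\ell},\qquad0\le j<8\ell.$$

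Give each node $z$ mass $\varphi(z)/8$ and value $v(z)$. Both angular grids integrate trigonometric polynomials of degree below $8\ell$ exactly. So the two lists define probability measures that give the same integrals to $z^a$ and $v(z)z^a$ for $0\le a\le4\ell$.

Take $p\ge8\ell^{\ell+1}$. Round each mass up or down to a multiple of $1/p$, preserving the total, and repeat entries accordingly. Taylor expansion of the exponential gives

$$\operatorname{dist}(\theta,\theta')\le\frac{C^\ell}{(4\ell)!}+\frac{C\ell}{p}\le C\ell^{-\ell}.$$

Both losses are therefore at most $C\ell^{-2\ell}$.

Now pair the entries by any permutation. Since $v$ is increasing and $q^{(1)}$ has constant sign, all terms in (10) have the same sign. Hence

$$C\sqrt\Pi\ge\frac1p\sum_r(k_r-k_r')\big(v(k_r)-v(k_r')\big).$$

At least $p/8$ keys of the first prefix equal zero. Every key of the second has modulus at least $\sin(\pi/(8\ell))\ge1/(4\ell)$. The right side is thus at least $1/(32\pi^3\ell)$, and $\Pi\ge c\ell^{-2}$ for every permutation.

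Finally, choose the least $\ell$ with $C\ell^{-2\ell}\le\varepsilon$. Then $\ell=\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))$, and $B\ge c\ell^{-2}-\varepsilon$ gives the result. □

Repeated keys play no role in the last bound. Run the construction at $\varepsilon/2$ and perturb the keys to be distinct. Since $G$ is finite, continuity preserves the estimates.

### A.5 Prompt tuning

For a compactly supported probability measure $\gamma$ on $\mathbb R^d\times\mathbb R^d$, put

$$F_\gamma(t)=\int N\big(z+t(z'-z)\big)V_1\,d\gamma,\qquad\operatorname{osc}(\gamma)=\max_{t\in[0,1]}|F_\gamma(t)-F_\gamma(0)|.$$

On measures with a common compact support, $\operatorname{osc}$ is weakly continuous.

**Lemma A.4.** *If $\int_{z\ne z'}N(z)V_1\,d\gamma\ne0$, then $\operatorname{osc}(\gamma)>0$. If $\gamma$ is the empirical law of the paired first-block rows of two prompts, then $\Pi\ge c\operatorname{osc}(\gamma)^4$ for every task.*

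*Proof.* Because $\epsilon_0>0$, the function $F_\gamma$ is real analytic on $\mathbb R$. If it is constant on $[0,1]$, it is constant everywhere. For $z\ne z'$, the integrand has opposite limits as $t\to\pm\infty$. Dominated convergence then gives

$$F_\gamma(0)=\lim_{t\to\infty}\tfrac12\big(F_\gamma(t)+F_\gamma(-t)\big)=\int_{z=z'}N(z)V_1\,d\gamma,$$

contrary to the hypothesis.

For the second statement, the prefix induced at time $t$ has $T_1(0)=wp\,F_\gamma(t)$. Theorem 3.2 with $\beta=1/2$ gives $\operatorname{osc}(\gamma)\le C\Pi^{1/4}$. □

*Proof of Theorem 5.1.* **Part 1.** The map $N$ is a bijection onto the open unit ball. Choose $y_0$ in that ball with $y_0V_1\ne0$. For each first-block head, choose $\xi_i\ne0$ with $\xi_iK_i=\xi_iV_i=0$. Scale these vectors so that the points

$$y_\sigma=y_0+\sum_{i=1}^{n_1}\sigma_i\xi_i,\qquad\sigma\in\{\pm1\}^{n_1},$$

are distinct, lie in the ball, and satisfy $\langle y_\sigma V_1,y_0V_1\rangle>0$.

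The first-block rows of $Z$ are the points $N^{-1}(y_\sigma)$ with $\prod_i\sigma_i=1$, repeated equally often. Those of $Z'$ have $\prod_i\sigma_i=-1$. Set all other prompts to zero. Flipping $\sigma_i$ exchanges the two classes and preserves the keys and values of head $i$. Hence $f_Z=f_{Z'}$, and we take this function as the target.

Every permutation produces a law $\gamma$ on the product of the two classes. All such laws satisfy the first hypothesis of Lemma A.4, and they form a compact set independent of $p$. So $\operatorname{osc}$ has a positive minimum on this set, and every permutation has barrier at least some fixed $2c>0$. Continuity and finiteness of the group give the required open set.

**Part 2.** Resample one prompt row, and let $\delta_r$ be the norm of the resulting change in the hidden state of prompt row $r$. Initially $\sum_r\delta_r\le C$. Attention scores are bounded, so the causal attention weights in row $r$ are $O(1/r)$. After one block, the change in that row is at most

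$$C\Big(\delta_r+\frac1r\sum_{s\le r}\delta_s\Big).$$

Each block thus multiplies $\sum_r\delta_r$ by at most $C(1+\log p)$. Since $w\le M/p$, the induced prefix moves by at most $C(1+\log p)^C/p$ in $\operatorname{dist}$. By Theorem 3.2, the same bound holds for the change in $f_Z$.

The Efron–Stein inequality bounds the variance by half the sum of the expected squared changes under resampling. It gives

$$\mathbb E\|f_Z-\mathbb Ef_Z\|^2\le C(1+\log p)^C/p.$$

In particular, both endpoint losses tend to zero in probability.

The empirical law of $(z_r,z_r')$ converges to the product of the row distribution with itself. This product gives no mass to the diagonal, so Lemma A.4 shows that its oscillation is positive. The peak, and hence the barrier, is therefore bounded below with probability tending to one. □

### A.6 Key–value matching

*Proof of Proposition 6.2.* Let $e$ be a unit vector. In one head, take the key–value pairs

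$$\theta:\ (0,e),\ (0,-e),\ (e/2,0),\ (e/2,0),\qquad\theta':\ (0,0),\ (0,0),\ (e/2,e),\ (e/2,-e).$$

Set all other entries to zero. The two prefixes have the same $S$ and $T$, and we take their common function as the target.

A matching that pairs equal values has total cost $4\cdot\frac14=1$. Any other matching has at least two unequal value pairs and costs at least $2$. Every minimizer therefore has $\kappa=1/4$, and Theorem 4.1 gives it a positive barrier. The strict gap between the costs and the barrier bound both persist under small perturbations, while the losses remain arbitrarily small. □
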